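\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\opt}{\textsc{Opt}}
\newcommand{\threat}{\textsc{Threat}}

\title{Feasible Performance Profiles in\\ One-Way and Two-Way Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A performance profile prescribes the ratio that a learning-augmented algorithm must attain at each value of the predicted quantity. Angelopoulos, D\"urr, Elenter and Lefki showed how to test and to follow unimodal step profiles in one-way trading. We extend their theorem to arbitrary profiles and to \emph{two-way} trading, in which the rate lies in $[1,M]$ and may reverse direction $k$ times; their setting is the case $k=1$. We prove that one threat-based rule respects every feasible profile. Feasibility is a single integral inequality for $k=1$, and for all $k$ we give a fully polynomial approximation scheme for the best feasible multiple of a step profile. We also bound this multiple from both sides by explicit iterated integrals. As a consequence, the optimal competitive ratio of two-way trading is $r_k=\frac{E_k}{k!}(\ln M+O(\ln\ln M))^k$, uniformly in $k$, where $E_k$ counts alternating permutations. This closes, asymptotically in $M$, a gap left by El-Yaniv, Fiat, Karp and Turpin in 1992. Finally, for every fixed $k$ we determine the asymptotic three-way tradeoff between consistency, robustness and smoothness.
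\end{abstract}

\section{Introduction}

Since the work of Lykouris and Vassilvitskii~\cite{LV} and of Purohit \emph{et al.}~\cite{PSK}, many online problems have been revisited under the assumption that the algorithm receives an untrusted prediction about its input. Three quantities describe such an algorithm. Its \emph{consistency} is its ratio when the prediction is correct, its \emph{robustness} is its ratio under the worst prediction, and its \emph{smoothness} measures how fast the ratio moves from the former to the latter as the error grows.

Optimizing only the first two can destroy the third. Angelopoulos, D\"urr, Elenter and Lefki~\cite{ADEL} called this phenomenon \emph{brittleness}, and proposed that the user should state the acceptable ratio at every level of error, in the form of a \emph{profile}. The basic question is then which profiles can be attained. They answered it for \emph{one-way trading}, where a dollar must be converted to euros at rates revealed online. Their main theorem concerns step functions of the maximum rate that first decrease and then increase. For such a profile with $l$ steps, it decides feasibility in time $O(l)$ and supplies an online algorithm.

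In \emph{two-way trading} the trader may also buy dollars back, and competes with an optimum that exploits every peak and every trough. This problem is named in~\cite{ADEL} as a direction for future work. It presents an obstacle that one-way trading does not: even constant profiles are not understood. Let $r^*\sim\ln M$ be the optimal one-way ratio for rates in $[1,M]$. For inputs with $k$ reversals, El-Yaniv \emph{et al.}~\cite{EFKT92} proved an upper bound of $(r^*)^k$ and a lower bound of $(r^*)^{k/2}$, up to conventions on the first and last runs. Dannoura and Sakurai~\cite{DS} narrowed this gap without closing it; see the survey~\cite{MAS}.

\subsection{Contribution}

Our main result (Theorem~\ref{thm:main}) extends the feasibility theorem of~\cite{ADEL} to any number $k$ of reversals, and to profiles that are arbitrary functions of the $k$ peaks and troughs. We give an online algorithm that respects every feasible profile. For $k=1$ this yields a closed-form test, which takes time $O(l)$ on any step profile, unimodal or not. For general $k$, the best feasible multiple of a step profile can be computed within a factor $1+\epsilon$, in time polynomial in $k$, $l$, $\ln M$ and $1/\epsilon$.

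In Section~\ref{sec:test} we bound this multiple from above and from below by iterated integrals (Theorem~\ref{thm:sandwich}). Section~\ref{sec:ratios} draws two consequences. First, the optimal competitive ratio $r_k$ of two-way trading satisfies
\[
\frac{E_k}{k!}\,(\ln M-2\ln\ln M-1)^k\ \le\ r_k\ \le\ \frac{E_k}{k!}\,(\ln M+2)^k
\]
for all $k$ and all $M\ge e^4$ (Theorem~\ref{thm:ratio}). For large $k$ and $M$, each reversal thus costs a factor of about $\frac2\pi\ln M$. To our knowledge, the leading term of $r_k$ was not known for any $k\ge2$. Second, the frontier between consistency $c$, robustness $r$ and smoothness exponent $s\ge1$ is
\[
\frac{r_k}{r}+\frac{(1+1/s)^k}{c}=1+o(1)\qquad(M\to\infty),
\]
with a similar formula for $s<1$ (Theorem~\ref{thm:front}). This appears to be new already for one-way trading, where it measures the cost of removing brittleness.

The main technical difficulty is that a reversal no longer has an obvious worst case. In one-way trading the threat is a crash to the lowest rate. In two-way trading a deep crash hurts now, whereas a shallow one leaves the adversary more room later. For the exact results, we guard against all depths at once and prove by an exchange argument that the smallest sufficient trade is optimal. For the explicit bounds, we show that a crash by a factor $\ln^2M$ is nearly as harmful as a crash to zero, although it uses a negligible part of the logarithmic range.

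\medskip\noindent
\textbf{Related work.}
Threat-based policies are due to El-Yaniv \emph{et al.}~\cite{EFKT92,EFKT01}. Sun \emph{et al.}~\cite{Sun} found the consistency--robustness frontier of one-way trading, and Bibbens \emph{et al.}~\cite{Bib} recently studied a variant with peak charges. Benomar and Perchet~\cite{BP} obtained smoothness in one-max search through randomization. Benomar \emph{et al.}~\cite{BCPA} studied the best smoothness of deterministic Pareto-optimal one-max search, and we use their multiplicative notion of smoothness.

The closest mathematical precedent is due to Dawid \emph{et al.}~\cite[Corollary~5.4]{Daw}. For prices in $[0,\infty)$ that start at $1$, they proved that a payoff $g$ of the running maximum can be guaranteed exactly when $\int_1^\infty\sup_{v\le u}g(v)\,u^{-2}du\le1$. Our criterion for $k=1$ adapts theirs to a positive price floor, and Section~\ref{sec:test} iterates their integral. Koolen and Vovk~\cite{KV} characterized the guarantees attainable for one upcrossing, and Koolen and de Rooij~\cite{KR} obtained two-way guarantees by mixing switching strategies under a prior. Optimal two-way ratios are known in other models, namely for deterministic all-or-nothing trades~\cite{Fung} and for bounded daily price changes~\cite{SKS}.

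\section{Preliminaries}\label{sec:prelim}

The trader knows $M>1$ and $k\ge1$, and we write $L=\ln M$. The input $\sigma$ is a finite sequence of rates in $[1,M]$, in euros per dollar, divided into $k+1$ nonempty consecutive \emph{runs}. Let $z_j$ be the last rate of run $j$, and let $z_0=1$. Run $j$, preceded by $z_{j-1}$, is nondecreasing if $j$ is odd and nonincreasing if $j$ is even. The first $j$ \emph{turning rates} therefore lie in
\[
Z_j=\{z\in[1,M]^j:\ z_1\ge z_2\le z_3\ge\cdots\}.
\]
Each rate is revealed with the index of its run. This index is determined by the direction of the last move, except when a rate is repeated (see Remark~\ref{rem:ties}). An input with fewer than $k$ reversals is padded by repeating its last rate.

We call the dollar \emph{strong} and the euro \emph{weak} in odd runs, and conversely in even runs. In run $j$, the \emph{price} of the strong currency in weak units is $\pi_j(p)=p$ for odd $j$ and $\pi_j(p)=1/p$ for even $j$. It never decreases during the run. A \emph{portfolio} $P=(x,y)$ consists of $x\ge0$ strong and $y\ge0$ weak units, and its value at price $u$ is $P(u)=xu+y$.

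The trader starts with one dollar. At each rate it may move to any portfolio of the same current value. The \emph{profit} $A(\sigma)$ of an algorithm $A$ is the value of its holdings at the last rate, in the strong currency of run $k+1$. The offline optimum always holds the strong currency, and earns $\opt(z)=\prod_j\pi_j(z_j)$. We use the same notation for prefixes of $z\in Z_k$. Running times count operations on real numbers, including $\ln$ and $\exp$.

\begin{remark}
The expected portfolios of a randomized algorithm define a deterministic algorithm with the same expected profit. All our impossibility results therefore cover randomized algorithms against an oblivious adversary.
\end{remark}

We will need a discrete description of the integral of~\cite{Daw}. For $U\subseteq(0,\infty)$ and $\gamma:U\to[0,\infty]$, let
\[
J(\gamma)=\int_0^\infty\frac{\bar\gamma(u)}{u^2}\,du,
\qquad\text{where }\ \bar\gamma(u)=\sup\{\gamma(v):v\in U,\ v\le u\}\ \text{ and }\ \sup\emptyset=0.
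\]
A \emph{ladder} of $\gamma$ is a sequence $u_1<\dots<u_n$ in $U$ with $0<\gamma(u_1)<\dots<\gamma(u_n)$. With the convention $\gamma(u_0)=0$, its \emph{weight} is
\begin{equation}\label{eq:ladder}
\sum_{i=1}^n\frac{\gamma(u_i)-\gamma(u_{i-1})}{u_i}
=\sum_{i<n}\gamma(u_i)\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big)+\frac{\gamma(u_n)}{u_n}.
\end{equation}
This is the amount sold by a trader who raises its proceeds to $\gamma(u_i)$ at each price $u_i$.

\begin{lemma}[Appendix~\ref{app:prelim}]\label{lem:ladder}
$J(\gamma)$ is the supremum of the weights of the ladders of $\gamma$.
\end{lemma}

\section{General Profiles and Their Feasibility}\label{sec:profiles}

\begin{definition}
A \emph{profile} is any function $F:Z_k\to(0,\infty]$. Its \emph{target} is $G(z)=\opt(z)/F(z)$. An online algorithm $A$ \emph{respects} $F$ if $A(\sigma)\ge G(z)$ on every input $\sigma$, where $z$ denotes the turning rates of $\sigma$. If such an algorithm exists, $F$ is \emph{feasible}.
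\end{definition}

\begin{definition}
The \emph{cost} $a^*(F)$ is the infimum of the $a>0$ for which $aF$ is feasible. By scaling, it is also the infimum of the initial capitals, in dollars, with which the target $G$ can be guaranteed.
\end{definition}

The profile $a^*(F)F$ is the best extension of $F$ in the sense of~\cite{ADEL}. The optimal competitive ratio $r_k$ is the cost of the constant profile $1$.

\begin{remark}[Appendix~\ref{app:prelim}]\label{rem:ties}
If $F$ is finite and continuous, its cost does not change when equal consecutive rates are forbidden. In particular, $r_k$ does not depend on our convention for repeated rates.
\end{remark}

For computation, a profile needs a finite description. We let the user score each turning rate, for instance by its distance from a prediction, and choose a ratio for each total score.

\begin{definition}
Let $1=q_1<\dots<q_{l+1}=M$ divide $[1,M]$ into intervals $[q_i,q_{i+1})$, the last one closed. A \emph{step profile} has the form $F(z)=\Phi\big(\sum_jh_j(z_j)\big)$, where each $h_j:[1,M]\to\{0,\dots,l\}$ is constant on every interval, and $\Phi:\{0,\dots,kl\}\to(0,\infty)$ is arbitrary.
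\end{definition}

For $k=1$ these are all the positive step functions on the $l$ intervals. The main theorem of~\cite{ADEL} is thus contained in the following result, which combines Theorem~\ref{thm:threat} with Corollaries~\ref{cor:one} and~\ref{cor:scheme}.

\begin{theorem}\label{thm:main}
Let $k\ge1$, and let $F$ be any profile.
\begin{enumerate}
\item[(i)] $F$ is feasible if and only if \threat{} (Algorithm~\ref{alg:threat}) respects it.
\item[(ii)] If $k=1$, then $F$ is feasible if and only if
\begin{equation}\label{eq:one}
\int_1^\infty\frac{\max\{\bar G(p)-1,\,0\}}{(p-1)^2}\,dp\le1,
\qquad\text{where }\ \bar G(p)=\sup_{1\le q\le\min\{p,M\}}\frac{q}{F(q)}.
\end{equation}
The same condition characterizes feasibility in one-way trading on arbitrary rate sequences. For a step profile it can be tested in time $O(l)$.
\item[(iii)] If $F$ is a step profile and $0<\epsilon\le1$, then in time $O\big(k^2l\,(l+kL/\epsilon)^2\big)$ we can compute a number $a\le(1+\epsilon)a^*(F)$ and an online algorithm that respects $aF$.
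\end{enumerate}
\end{theorem}

\section{A Threat-Based Algorithm}\label{sec:threat}

In this section the rates may be restricted to any nonempty set $S\subseteq[1,M]$; the default is $S=[1,M]$. Suppose that the turning rates so far are $z\in Z_{j-1}$, and that $p$ has just been revealed in run $j$. Let $W(z;p)\in[0,\infty]$ be the infimum of the wealths, in strong units, from which the target can be met on every continuation. In the last run, $W(z;p)=G(z)$.

For $j\le k$, the run may end at $p$, and the next run may open at any rate $q$ with $\pi_j(q)\le\pi_j(p)$. We call a portfolio $P$ \emph{safe at $p$} if it is prepared for all these events:
\begin{equation}\label{eq:safe}
P(\pi_j(q))\ \ge\ W(z,p;q)\qquad\text{for all }q\in S\text{ with }\pi_j(q)\le\pi_j(p).
\end{equation}
Here $(z,p)\in Z_j$ is $z$ extended by $p$, so the right-hand side concerns a game with one reversal fewer. Both sides are measured in the weak currency of run $j$.

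\begin{algorithm}[ht]
\caption{\threat}\label{alg:threat}
\begin{algorithmic}[1]
\For{each rate $p$, with run index $j$}
  \If{$p$ opens run $j$}
    \State convert all holdings to the strong currency of run $j$
  \EndIf
  \If{$j\le k$}
    \State sell the least amount of strong currency that makes the portfolio safe at $p$
    \State \textbf{fail} if there is no such amount
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Appendix~\ref{app:threat}]\label{thm:threat}
If some online algorithm guarantees the target $G$ from a given capital, then \threat{}, started with that capital, never fails and guarantees $G$.
\end{theorem}

The algorithm makes no provision for the continuation of the current run. In particular it never buys the strong currency back within a run, even if the profile becomes more lenient and it could safely do so. This loses nothing, because the adversary can skip every rate at which \threat{} is idle. On the remaining rates, no safe portfolio of the same value holds more of the strong currency.

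For $k=1$, condition~\eqref{eq:safe} is a single linear inequality, and Lemma~\ref{lem:ladder} gives the largest amount that the algorithm can be forced to sell.

\begin{corollary}[Appendix~\ref{app:threat}]\label{cor:one}
For $k=1$, the following are equivalent: (a) $F$ is feasible; (b) inequality~\eqref{eq:one} holds; (c) some one-way algorithm earns at least $p^*/F(p^*)$ on every sequence in $[1,M]$, where $p^*$ is its maximum rate. For a step profile, (b) can be tested in time $O(l)$.
\end{corollary}

For general $k$, we use the fact that \threat{} exchanges each unit of money exactly $k$ times. The loss from rounding the rates is then independent of the length of the input.

\begin{corollary}[Appendix~\ref{app:threat}]\label{cor:scheme}
Let $F$ be a step profile and $\rho>1$. Let $S$ consist of $q_1,\dots,q_l$ and the powers of $\rho$ in $[1,M]$, and let $a_S$ be the cost of $F$ for rates in $S$. Then $a_S\le a^*(F)\le\rho^ka_S$. In time $O(k^2l|S|^2)$ we can compute $a_S$ and an algorithm that respects $\rho^ka_SF$ on all inputs.
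\end{corollary}

Theorem~\ref{thm:main}(iii) follows by taking $\rho=(1+\epsilon)^{1/k}$.

\section{Explicit Bounds on the Cost of a Profile}\label{sec:test}

Suppose that the trader writes off whatever it has not sold when a run ends. The capital needed for a run is then given by $J$, and we can work backwards through the runs. Let $G_k=G$, and for $z\in Z_{j-1}$ let
\[
G_{j-1}(z)=J(\gamma_z),\qquad\text{where }\ \gamma_z(\pi_j(p))=G_j(z,p)\ \text{ for all $p$ with }(z,p)\in Z_j.
\]
Define $\Lambda(F)=G_0$. In terms of $H_j=G_j/\opt$, the substitution $u=e^t$ gives $H_k=1/F$, $\Lambda(F)=H_0$, and
\begin{equation}\label{eq:H}
H_{j-1}(z)=\int_{-\infty}^{\infty}\sup\big\{e^{v-t}H_j(z,p):\ (z,p)\in Z_j,\ v=\ln\pi_j(p)\le t\big\}\,dt.
\end{equation}

Writing off the unsold currency is pessimistic, but only slightly so if the reversal can be large. Given $\Delta>1$, define $z_j'$ by $\pi_j(z_j')=\pi_j(z_j)/\Delta$. Let $Z^\Delta$ be the set of $z\in Z_k$ such that $z_k'\in[1,M]$ and, for each $j<k$, the rate $z_j'$ lies weakly between $z_j$ and $z_{j+1}$. Let $F^\Delta$ equal $F$ on $Z^\Delta$ and $\infty$ elsewhere.

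\begin{theorem}[Appendix~\ref{app:test}]\label{thm:sandwich}
For every profile $F$ and every $\Delta>1$,
\[
\Big(1+\frac L\Delta\Big)^{-k}\Lambda(F^\Delta)\ \le\ a^*(F)\ \le\ \Lambda(F).
\]
\end{theorem}

No regularity of $F$ is assumed. If $F$ only constrains swings by a factor of at least $\Delta=kL/\epsilon$, so that $F=F^\Delta$, then $\Lambda(F)$ is within a factor $e^\epsilon$ of the cost.

\section{Optimal Ratios and the Price of Smoothness}\label{sec:ratios}

For the constant profile, \eqref{eq:H} is essentially the volume of $Z_k$ in logarithmic coordinates. Let $E_k$ be the number of permutations $\tau$ of $\{1,\dots,k\}$ with $\tau_1>\tau_2<\tau_3>\cdots$, and let $\alpha_k=E_k/k!$. The alternating sequences fill a fraction $\alpha_k$ of a $k$-dimensional cube. The first values of $\alpha_k$ are $1,\frac12,\frac13,\frac5{24}$, and $\alpha_k\sim2(2/\pi)^{k+1}$; see~\cite{Sta}.

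\begin{theorem}[Appendix~\ref{app:ratios}]\label{thm:ratio}
For all $k\ge1$ and $L\ge4$,
\[
\alpha_k\,(L-2\ln L-1)^k\ \le\ r_k\ \le\ \alpha_k\,(L+2)^k.
\]
\end{theorem}

Thus the correct exponent of $\ln M$ is $k$. Moreover, the bound $(r^*)^k$, obtained by restarting the one-way algorithm in each run, is too large by a factor that tends to $1/\alpha_k=\Theta((\pi/2)^k)$ as $M\to\infty$.

Suppose now that the trader receives a prediction $\hat z\in Z_k$, with error $\eta(z)=\sum_j|\ln(z_j/\hat z_j)|$.

\begin{definition}
Let $c,r>0$ and $s\in(0,\infty]$. The triple $(c,r,s)$ is \emph{attainable} if the profile $\min\{r,\ c\,e^{s\eta(z)}\}$ is feasible for every prediction $\hat z$. We set $\infty\cdot0=0$, so that $s=\infty$ asks only for consistency $c$ and robustness $r$.
\end{definition}

\begin{theorem}[Appendix~\ref{app:ratios}]\label{thm:front}
Fix $k$ and $s$, and let $\kappa=\frac1s+\frac1{\min\{s,1\}}$. If
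\[
\frac{r_k}{r}+\frac{\kappa^k}{c}\le1,
\]
then $(c,r,s)$ is attainable. Conversely, if $(c,r,s)$ is attainable, then the left-hand side is at most $1+o(1)$ as $M\to\infty$, uniformly in $c$ and $r$.
\end{theorem}

For example, fix $\lambda\in(0,1)$ and require robustness $r_k/(1-\lambda)$. Without smoothness, the best consistency tends to $1/\lambda$ for every $k$. With exponent $s\ge1$ it tends to $(1+1/s)^k/\lambda$. Smoothness therefore costs a factor $1+1/s$ per predicted turning rate.

\section{Discussion}

The profile framework of~\cite{ADEL} extends to two-way trading with no restriction on the shape of the profile, and it also yields new results for the problem without predictions. Two limitations remain. For $k\ge2$ we have an optimal rule and an approximation scheme, but no closed form for the cost and no exact polynomial-time test. In addition, the bounds of Section~\ref{sec:ratios} match only as $M\to\infty$; for moderate $M$, the value of $r_k$ should be computed by Theorem~\ref{thm:main}(iii). It would be interesting to find the second-order term of $r_k$, and to treat three or more currencies, where the portfolios of a given value are no longer linearly ordered.

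\begin{thebibliography}{99}\small
\bibitem{ADEL} S. Angelopoulos, C. D\"urr, A. Elenter, Y. Lefki. Overcoming brittleness in Pareto-optimal learning-augmented algorithms. arXiv:2408.04122, 2024.
\bibitem{BCPA} Z. Benomar, L. Croissant, V. Perchet, S. Angelopoulos. Pareto-optimality, smoothness, and stochasticity in learning-augmented one-max-search. arXiv:2502.05720, 2025.
\bibitem{BP} Z. Benomar, V. Perchet. On tradeoffs in learning-augmented algorithms. arXiv:2501.12770, 2025.
\bibitem{Bib} J. Bibbens, A. Lechowicz, N. Christianson, B. Sun, M. Hajiesmaili. Peak-aware one-way trading: competitive and learning-augmented algorithms for energy procurement. arXiv:2610.31447, 2026.
\bibitem{DS} E. Dannoura, K. Sakurai. An improvement on El-Yaniv--Fiat--Karp--Turpin's money-making bi-directional trading strategy. \emph{Inf. Process. Lett.} 66:27--33, 1998.
\bibitem{Daw} A. P. Dawid, S. de Rooij, P. Gr\"unwald, W. M. Koolen, G. Shafer, A. Shen, N. Vereshchagin, V. Vovk. Probability-free pricing of adjusted American lookbacks. arXiv:1108.4113, 2011.
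\bibitem{EFKT92} R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Competitive analysis of financial games. \emph{FOCS}, 327--333, 1992.
\bibitem{EFKT01} R. El-Yaniv, A. Fiat, R. Karp, G. Turpin. Optimal search and one-way trading online algorithms. \emph{Algorithmica} 30:101--139, 2001.
\bibitem{Fung} S. P. Y. Fung. Optimal online two-way trading with bounded number of transactions. arXiv:1706.05320, 2017.
\bibitem{KR} W. M. Koolen, S. de Rooij. Switching investments. \emph{ALT}, 239--254, 2010.
\bibitem{KV} W. M. Koolen, V. Vovk. Buy low, sell high. \emph{ALT}, 335--349, 2012.
\bibitem{LV} T. Lykouris, S. Vassilvitskii. Competitive caching with machine learned advice. \emph{J. ACM} 68(4), 2021.
\bibitem{Meg} N. Megiddo. Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems. \emph{SIAM J. Comput.} 12:759--776, 1983.
\bibitem{MAS} E. Mohr, I. Ahmad, G. Schmidt. Online algorithms for conversion problems: a survey. \emph{Surv. Oper. Res. Manag. Sci.} 19:87--104, 2014.
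\bibitem{PSK} M. Purohit, Z. Svitkina, R. Kumar. Improving online algorithms via ML predictions. \emph{NeurIPS}, 2018.
\bibitem{SKS} P. Schroeder, I. Kacem, G. Schmidt. Optimal online algorithms for the portfolio selection problem, bi-directional trading and -search with interrelated prices. \emph{RAIRO Oper. Res.} 53:559--576, 2019.
\bibitem{Sta} R. P. Stanley. A survey of alternating permutations. \emph{Contemp. Math.} 531:165--196, 2010.
\bibitem{Sun} B. Sun, R. Lee, M. Hajiesmaili, A. Wierman, D. H. K. Tsang. Pareto-optimal learning-augmented algorithms for online conversion problems. \emph{NeurIPS}, 2021.
\end{thebibliography}

\appendix
\bigskip\noindent{\Large\bf Appendix}

\section{Details from Sections~\ref{sec:prelim} and~\ref{sec:profiles}}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:ladder}]
The right-hand side of~\eqref{eq:ladder} is $J(\gamma|_C)$ for $C=\{u_1,\dots,u_n\}$, so it is at most $J(\gamma)$. Conversely, for any finite $C\subseteq U$, the points at which $\gamma|_C$ sets a new positive record form a possibly empty ladder of weight $J(\gamma|_C)$. It remains to approximate $J(\gamma)$ by finite sets.

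For each rational $t>0$ with $U\cap(0,t]\neq\emptyset$, choose a sequence in this set along which $\gamma$ tends to $\bar\gamma(t)$. Let $C$ be the countable set of all chosen points. The envelope of $\gamma|_C$ is monotone and agrees with $\bar\gamma$ on the rationals. It therefore agrees with $\bar\gamma$ at all continuity points of $\bar\gamma$, and $J(\gamma|_C)=J(\gamma)$. Exhaust $C$ by an increasing sequence of finite sets and apply monotone convergence.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:ties}]
Forbidding inputs cannot raise the cost. Conversely, let $A$ guarantee $G$ from capital $a$ on inputs without equal consecutive rates. For $0<\delta<L/2$, transform a general input online by
\[
\ln\tilde p_i=\delta+(1-2\delta/L)\ln p_i+\sum_{m\le i}\pm2^{-m}\delta,
\]
where the $m$-th sign is positive exactly when $p_m$ lies in an odd run. The new input lies in $[1,M]$, has the same runs, and has no equal consecutive rates. Each logarithmic rate moves by at most $2\delta$. Since the sequence $(\ln p_i)$ has total variation at most $(k+1)L$, the logarithmic increments change by at most $(2k+3)\delta$ in total.

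Run $A$ on the new input, and keep the same fraction $\theta_i$ of wealth in dollars as it does. A step multiplies the dollar value of the holdings by $\theta_i+(1-\theta_i)p_i/p_{i+1}$, whose logarithm is $1$-Lipschitz in $\ln(p_i/p_{i+1})$. The profit is thus at least $e^{-O(k\delta)}G(\tilde z)$. Since $\ln G$ is uniformly continuous on the compact set $Z_k$, letting $\delta\to0$ gives $a^*(F)\le a$.
\end{proof}

\section{Details from Section~\ref{sec:threat}}\label{app:threat}

We first check that a finite infimum $W=W(z;p)$ is attained. Describe a strategy by its initial wealth $w\in[W,W+1]$ and by its portfolio after each finite continuation. Each portfolio lies in a compact box that depends only on the continuation. The exchange equations and the target inequalities are closed conditions. By Tychonoff's theorem, the successful strategies with $w\le W+\delta$ form nested nonempty compact sets for $0<\delta\le1$. A common element succeeds from wealth $W$.

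Surplus wealth can be set aside, so every wealth $w\ge W$ suffices. It follows that the cost equals $\sup_{p\in S}W(\emptyset;p)$, and that it too is attained when finite.

\begin{proof}[Proof of Theorem~\ref{thm:threat}]
We show by induction on $j$ that when run $j$ opens at a rate $p_1$, after turning rates $z$, the wealth $w$ of \threat{} is at least $W(z;p_1)$. For $j=1$ this is the hypothesis. If the algorithm does not fail during run $j\le k$, its portfolio is safe at $z_j$, which is the claim for $j+1$. At the opening of run $k+1$ it then converts everything and secures $G$. It remains to exclude failure.

Suppose that \threat{} fails at the last of the rates $p_1,\dots,p_n$ of run $j$. Delete every $p_i$ with $1<i<n$ at which it sells nothing. This does not affect its other actions. Write $u_i=\pi_j(p_i)$, let $P_0=(w,0)$, and let $P_i$ be its portfolio after $p_i$. After the deletion, $P_{i-1}$ is unsafe at $p_i$ for every $i>1$.

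Take a strategy that succeeds from wealth $w$ at $p_1$. Let $Q_i$ be its portfolios on the shortened input, with $Q_0=P_0$. For $i\ge1$ the portfolio $Q_i$ is safe at $p_i$, by the definition of $W$. We prove, for $i=1,\dots,n$, that \threat{} does not fail at $p_i$ and that
\begin{equation}\label{eq:dom}
Q_i(u)\le P_i(u)\qquad\text{for all }u\ge u_i.
\end{equation}

By the previous step, or because $Q_0=P_0$, we have $Q_i(u_i)=Q_{i-1}(u_i)\le P_{i-1}(u_i)$. Add strong currency to $Q_i$ to obtain a safe portfolio $Q'$ with $Q'(u_i)=P_{i-1}(u_i)$. The portfolios with this value at $u_i$ form a segment, parametrized by their strong holding $x$. Lowering $x$ does not lower the value at any price $u\le u_i$, and safety is a closed condition. Hence the safe portfolios on the segment are those with $x\in[0,x^*]$, where $x^*$ is at least the strong holding of $Q'$. In particular, \threat{} does not fail at $p_i$.

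Moreover, $P_i$ has strong holding exactly $x^*$. For $i=1$ this is because $P_0$ has the largest strong holding on the segment. For $i>1$ it is because $P_{i-1}$ is unsafe and the sale is minimal. Thus $P_i$ and $Q'$ agree at $u_i$, and the slope of $P_i$ is at least that of $Q'$. So $Q_i\le Q'\le P_i$ on $[u_i,\infty)$, which is~\eqref{eq:dom}. The case $i=n$ contradicts the assumed failure.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:one}]
If $G(1)>1$, the integral diverges, and the input $1,1$ refutes (a) and (c). Assume therefore that $G(1)\le1$, and let $\gamma(u)=\max\{G(1+u)-1,0\}$ on $(0,M-1]$. The integral in~\eqref{eq:one} is $J(\gamma)$.

A portfolio $(x,y)$ is safe at $p$ exactly when $x+y\ge G(p)$. Initially $x+y=1$, and each dollar sold at rate $p$ raises this sum by $p-1$. Hence \threat{} sells in the first run exactly when $\gamma(p-1)$ sets a new positive record. These values of $p-1$ form a ladder, and the amount to be sold is its weight. Every ladder arises from some input. By Lemma~\ref{lem:ladder}, one dollar suffices on all inputs exactly when $J(\gamma)\le1$. Together with Theorem~\ref{thm:threat}, this shows that (a) and (b) are equivalent.

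If (b) holds, apply the same selling rule to the successive maxima of an arbitrary sequence. At the end $x+y\ge G(p^*)$, and the remaining dollars are sold at a rate of at least $1$. This gives (c). Finally, (c) implies (a), since $z_1=p^*$ when $k=1$.

For a step profile with values $t_1,\dots,t_l$, let $m_1=1$ and $m_{i+1}=\max\{m_i,q_{i+1}/t_i\}$. Then $\max\{\bar G(p),1\}$ equals $\max\{m_i,p/t_i\}$ on $[q_i,q_{i+1})$, and $m_{l+1}$ on $[M,\infty)$. The integrand thus has at most $2l+1$ pieces, each an affine function divided by $(p-1)^2$. Each piece is integrated, or found to diverge, in constant time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:scheme}]
Restricting the rates gives $a_S\le a^*(F)$.

\emph{Computation.} Consider the game on $S$. For $j\le k$ and $z\in Z_{j-1}$, the value $W(z;p)$ is the minimum of $x+y/\pi_j(p)$ over $x,y\ge0$, subject to one constraint for each $q\in S$:
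\begin{align*}
x\,\pi_j(q)+y&\ge W(z,p;q)&&\text{if }\pi_j(q)\le\pi_j(p),\\
x+y/\pi_j(q)&\ge W(z;q)&&\text{if }\pi_j(q)>\pi_j(p).
\end{align*}
Indeed, these constraints list all possible next moves, except for a repetition of $p$ within the run, at which the portfolio can be kept.

By scaling, $W(z;p)/\opt(z)$ depends on $z$ only through its length and its total score $\sum_ih_i(z_i)$. So there are $O(k^2l|S|)$ values to compute. We process them by decreasing $j$, and within a run by decreasing price. A linear program with two variables is solvable in time linear in the number of constraints~\cite{Meg}. In time $O(k^2l|S|^2)$ we thus obtain $a_S=\max_pW(\emptyset;p)$, as well as all the values that \threat{} needs on $S$.

\emph{Rounding.} Let $\lfloor p\rfloor$ be the largest element of $S$ not exceeding $p$. This map is monotone, preserves every $h_j$, and satisfies $\lfloor p\rfloor\le p\le\rho\lfloor p\rfloor$. Given any input, simulate \threat{} with capital $a_S$ on the rounded rates, with the same run indices. By Theorem~\ref{thm:threat}, it earns at least $G(\lfloor z\rfloor)$.

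Say that money is at \emph{level} $j$ if it has been exchanged $j$ times. \threat{} moves money from level $j-1$ to level $j$ during run $j$ and at the opening of run $j+1$, at the price $\pi_j(\lfloor p\rfloor)$. All its money ends at level $k$. Let $b_j=\rho^{k-\lfloor j/2\rfloor}$, where the floor in the exponent is the usual one. Considering odd and even $j$ separately gives
\[
b_{j-1}\,\pi_j(p)\ \ge\ b_j\,\pi_j(\lfloor p\rfloor).
\]
The real trader starts with $b_0a_S=\rho^ka_S$ dollars. Whenever the simulation moves an amount $m$ out of level $j-1$, the real trader moves $b_{j-1}m$. By the last inequality, it always holds at least $b_j$ times the simulated amount at each level $j$. Its profit is therefore at least $\rho^{\lceil k/2\rceil}G(\lfloor z\rfloor)$. This is at least $G(z)$, because $F(\lfloor z\rfloor)=F(z)$ and $\opt(z)\le\rho^{\lceil k/2\rceil}\opt(\lfloor z\rfloor)$.
\end{proof}

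\section{Details from Section~\ref{sec:test}}\label{app:test}

\begin{proof}[Proof of Theorem~\ref{thm:sandwich}]
\emph{Upper bound.} Assume that $G_0<\infty$, and start with $G_0$ dollars. We maintain that the trader enters run $j$, after turning rates $z$, with at least $G_{j-1}(z)$ strong units. At each rate $p$ of run $j\le k$, it sells the least amount that brings the proceeds of this run to at least $G_j(z,p)$. The sales occur along a ladder of $\gamma_z$, so by Lemma~\ref{lem:ladder} their total is at most $J(\gamma_z)=G_{j-1}(z)$. When the run ends, the proceeds are at least $G_j(z,z_j)$, in the strong currency of the next run. The trader thus enters run $k+1$ holding its target, and keeps it.

\emph{Lower bound.} Now let $G_j$ and $\gamma_z$ be built from $F^\Delta$, while $W$ still refers to $F$. Put $\mu=(1+L/\Delta)^{-1}$ and $z_0'=1$. Call $z\in Z_j$ \emph{good} if it is a prefix of an element of $Z^\Delta$. Note that $G_j(z)=0$ unless $z$ is good; in particular we may assume that $Z^\Delta\ne\emptyset$. We prove by downward induction on $j$ that
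\begin{equation}\label{eq:ind}
W(z;z_j')\ \ge\ \mu^{k-j}G_j(z)\qquad\text{for every good }z\in Z_j.
\end{equation}
For $j=k$ this is an equality. For $j=0$ it gives the theorem, since $a^*(F)\ge W(\emptyset;1)$.

Assume~\eqref{eq:ind} for $j$, and let $z\in Z_{j-1}$ be good. We may assume that $w=W(z;z_{j-1}')$ is finite. Fix a strategy that succeeds from wealth $w$, and a ladder $u_1<\dots<u_n$ of $\gamma_z$, with $u_i=\pi_j(p_i)$. Each $(z,p_i)$ is good, because $\gamma_z(u_i)>0$. Hence run $j$ may proceed from $z_{j-1}'$ through $p_1,\dots,p_n$, and after any $p_i$ it may reverse to the price $u_i/\Delta$.

Let $(x_i,y_i)$ be the portfolio after $p_i$, and let $w_i=x_i+y_i/u_i$ be its value in strong units. Since the price does not decrease,
\[
w\ge w_1\ge\dots\ge w_n,\qquad w_i-w_{i+1}=y_i\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big).
\]
Let $g_i=\mu^{k-j}\gamma_z(u_i)$. The induction hypothesis, applied to the reversal after $p_i$, gives $x_iu_i/\Delta+y_i\ge g_i$. This implies $w_n\ge g_n/u_n$. As $x_i\le w$, it also implies $y_i\ge g_i-wu_i/\Delta$. Therefore
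\[
w\ \ge\ \sum_{i<n}(w_i-w_{i+1})+w_n
\ \ge\ \sum_{i<n}g_i\Big(\frac1{u_i}-\frac1{u_{i+1}}\Big)+\frac{g_n}{u_n}
-\frac w\Delta\sum_{i<n}\Big(1-\frac{u_i}{u_{i+1}}\Big).
\]
The last sum is at most $\sum_{i<n}\ln(u_{i+1}/u_i)\le L$. By~\eqref{eq:ladder}, $w(1+L/\Delta)$ is thus at least $\mu^{k-j}$ times the weight of the ladder. Taking the supremum over ladders and applying Lemma~\ref{lem:ladder} gives $w\ge\mu^{k-j+1}G_{j-1}(z)$.
\end{proof}

\section{Details from Section~\ref{sec:ratios}}\label{app:ratios}

Throughout, volumes refer to the coordinates $\xi_j=\ln z_j$. We take $\Delta=L^2$ and write $D=\ln\Delta=2\ln L$. Subtracting $D$ from the odd coordinates maps $Z^\Delta$ bijectively onto the alternating sequences in $[0,L-D]^k$. Hence
\begin{equation}\label{eq:vol}
\operatorname{vol}(Z^\Delta)=\alpha_k(L-D)^k.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $F\equiv1$. For the lower bound, apply~\eqref{eq:H} to $F^\Delta$ and choose $v=t$ in the supremum. By downward induction, $H_j(z)$ is at least the volume of the set of continuations of $z$ in $Z^\Delta$. Theorem~\ref{thm:sandwich} and~\eqref{eq:vol} give
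\[
r_k\ \ge\ \alpha_k\Big(\frac{L-2\ln L}{1+1/L}\Big)^k\ \ge\ \alpha_k(L-2\ln L-1)^k,
\]
where the last base is positive because $L\ge4$.

For the upper bound, apply~\eqref{eq:H} to $F$ itself. For $\xi\in[-1,L+1]$, let $V_j(\xi)$ be the volume of the alternating continuations $(\xi_{j+1},\dots,\xi_k)\in[-1,L+1]^{k-j}$ of $\xi_j=\xi$, with $V_k=1$. The function $V_j$ is nondecreasing for odd $j$ and nonincreasing for even $j$. We claim that $H_j(z)\le V_j(\xi_j)$, which holds for $j=k$.

Suppose that the claim holds for an odd $j$. The integrand in~\eqref{eq:H} vanishes for $t<\xi_{j-1}$. It is at most $V_j(t)$ for $\xi_{j-1}\le t\le L$, and at most $e^{L-t}V_j(L)$ for $t>L$. Thus
\[
H_{j-1}(z)\ \le\ \int_{\xi_{j-1}}^LV_j(t)\,dt+V_j(L)\ \le\ \int_{\xi_{j-1}}^{L+1}V_j(t)\,dt\ =\ V_{j-1}(\xi_{j-1}).
\]
For even $j$ we have $v=-\ln p$, and the same argument gives
\[
H_{j-1}(z)\ \le\ \int_0^{\xi_{j-1}}V_j(\xi)\,d\xi+V_j(0)\ \le\ \int_{-1}^{\xi_{j-1}}V_j(\xi)\,d\xi\ =\ V_{j-1}(\xi_{j-1}).
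\]
We conclude that $r_k\le\Lambda(F)\le V_0(0)\le\alpha_k(L+2)^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:front}]
Let
\[
\psi(t)=\sup_{v\le t}e^{v-t-s|v|}=
\begin{cases}e^{st}&\text{if }t<0,\\ e^{-\min\{s,1\}t}&\text{if }t\ge0.\end{cases}
\]
The supremum is attained at $v=t$ or at $v=0$, and $\int_{\mathbb R}\psi=\kappa$.

\emph{Sufficiency.} For the profile $e^{s\eta}$, the function $H_k$ is a product with one factor $e^{-s|\ln\pi_j(z_j)-\ln\pi_j(\hat z_j)|}$ for each $j$. Each application of~\eqref{eq:H} replaces one factor by at most $\kappa$. By Theorem~\ref{thm:sandwich}, this profile has cost at most $\kappa^k$. So $\kappa^k/c$ dollars guarantee a profit of $\opt\cdot e^{-s\eta}/c$. A further $r_k/r$ dollars, traded separately, guarantee $\opt/r$.

\emph{Necessity.} Let $B=\sqrt L$, and let $M$ be large enough that $L-4B\ge D$. Choose the prediction with $\ln\hat z_j=L-B$ for odd $j$ and $\ln\hat z_j=B$ for even $j$. The box defined by $|\ln(z_j/\hat z_j)|\le B$ for all $j$ is then contained in $Z^\Delta$. Let $F=\min\{r,ce^{s\eta}\}$, let $H_j$ be built from $F^\Delta$, and put $\kappa_B=\int_{-B}^B\psi$.

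In~\eqref{eq:H}, restrict both $t$ and $v$ to within $B$ of $\ln\pi_j(\hat z_j)$. By downward induction, every prefix $z\in Z_j$ of a point of the box satisfies
\[
H_j(z)\ \ge\ \frac{\kappa_B^{k-j}}{c}\exp\Big(-s\sum_{i\le j}|\ln(z_i/\hat z_i)|\Big).
\]
In the last step of this induction, the range $t\in[L-2B,L]$ alone contributes at least $\kappa_B^k/c$ to the integral that defines $H_0$.

On the disjoint range $t<L-2B$, use $F\le r$ and choose $v=t$, as in the previous proof. The contribution is at least $1/r$ times the volume of $Z^\Delta\cap\{\xi_1<L-2B\}$. By~\eqref{eq:vol} and Theorem~\ref{thm:ratio}, this volume is at least
\[
\alpha_k(L-D)^k-2BL^{k-1}\ \ge\ (1-o(1))\,r_k.
\]
If $(c,r,s)$ is attainable, then $a^*(F)\le1$, and Theorem~\ref{thm:sandwich} yields
\[
(1-o(1))\frac{r_k}{r}+\frac{\kappa_B^k}{c}\ \le\ \Lambda(F^\Delta)\ \le\ \Big(1+\frac1L\Big)^k.
\]
Since $\kappa_B\to\kappa$, and none of the error terms depends on $c$ or $r$, the theorem follows.
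\end{proof}

\end{document}
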